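\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\CC}{\mathcal C}
\newcommand{\M}{\mathcal M}

\title{Optimal Regret Exponents for Bayesian Optimisation\\ in Unknown Search Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the location of the optimum $x^*$ is unknown, the HuBO algorithm of Tran-The et al.\ runs GP-UCB on a box whose volume grows like $t^\theta$. Its known regret bound for the squared exponential kernel is $O^*(T^{(1+\theta)/2})$. We improve this to $O^*(T^{\max\{1/2,\theta\}})$, for this kernel and for every Mat\'ern kernel. The bound allows an unknown trend to be added to the Gaussian process, so that a global optimum can exist. We also prove lower bounds for all algorithms: regret $O^*(T^\theta+|x^*|^\chi)$ with $\theta<1$ is attainable in dimension $d$ if and only if $\theta\ge1/2$ and $\theta\chi\ge d$. HuBO attains every such pair.
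\end{abstract}

\section{Introduction}
Bayesian optimisation (BO) normally starts from a box that the user believes to contain the optimum. If no such box is known, the algorithm has to enlarge its search space as it runs. Fast growth spends evaluations on poor regions, while slow growth delays the discovery of a distant optimum. A regret analysis should say what each of these costs.

\citet{tranthe} gave the first sub-linear regret bounds for this problem. Their algorithm, HuBO, has an expansion rate $\alpha\in[-1,0)$. After $T$ rounds its box has volume about $T^\theta$, where $\theta=(\alpha+1)d$. For the squared exponential (SE) kernel, their Theorem 2 bounds the regret by $O^*(T^{(1+\theta)/2})$, treating the rounds before the box reaches $x^*$ as a constant. The volume thus multiplies the horizon. A $\sqrt T$ rate is obtained only at $\alpha=-1$, where the wait for $x^*$ is exponential in $|x^*|$. For Mat\'ern kernels their proof gives no $\sqrt T$ rate at all.

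There is also a difficulty with the model. The theorem assumes that $f$ is a centred stationary Gaussian process (GP) on $\R^d$ and that $f$ has a global maximiser. For SE and Mat\'ern kernels, such a process is almost surely unbounded above. We therefore add an unknown deterministic trend to the process. The original prior is the case of zero trend, and our upper bounds have non-vacuous forms in that case too.

We make three contributions.
\begin{itemize}
\item We show that the volume enters the regret additively. Once its box contains $x^*$, HuBO has regret $O^*(\sqrt T+T^\theta)$, for the SE kernel and for Mat\'ern kernels of any smoothness. With $\alpha=-1+\frac1{2d}$ the total regret, including the wait, is $O^*(\sqrt T+|x^*|^{2d})$.
\item We show that the unknown trend costs only logarithmic factors, although the algorithm keeps a zero prior mean. The bias of the posterior mean is controlled by a local norm of the trend, uniformly over all designs.
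\item We prove lower bounds for all algorithms. They determine the attainable exponents of $T$ and $|x^*|$, and they show that our exponent for HuBO is exact.
\end{itemize}

\section{Related Work}
Earlier methods for unknown search spaces either regularise the acquisition function or enlarge the box. \citet{shahriari} propose heuristics of both kinds, and \citet{ha} give an expansion rule that reaches a prescribed accuracy. The closest work is \citet{tranthe}, from which we take the algorithm and the reachability argument. Their analysis bounds regret by $\sqrt{T\gamma_T}$ up to logarithms \citep{srinivas}, where $\gamma_T$ is the maximum information gain of the whole reachable region. We know of no later improvement of their rates and of no lower bound for this problem. \citet{wuthrich} study simple regret on a known domain that is too large to explore.

On a fixed domain with a known prior, sharper analyses exist. \citet{scarlett} proves nearly matching bounds of order $\sqrt T$ in one dimension. \citet{iwazaki} proves an $O^*(\sqrt T)$ bound for GP-UCB with the SE kernel and with Mat\'ern kernels satisfying $2\nu+d\le\nu^2$. \citet{zheng} obtains such bounds in expectation for the SE kernel and for $\nu>2$, by counting near-optimal cells, and also gives a lower bound. These results treat the domain as a constant, whereas our question is the dependence on the domain. We follow their plan of treating large and small gaps separately, which draws on lenient regret \citep{cai} and on the information gain of small cells \citep{janz}.

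We also borrow ideas from other areas. Our bias bound adapts the exponential weight method of \citet{combes}. Our count of near-optimal cells is a Gaussian analogue of the winner-gap bounds of smoothed analysis \citep{beier}. Trade-offs between regret on easy and hard instances were studied by \citet{lattimore} for finitely many arms and by \citet{hadiji} for unknown smoothness.

\section{Preliminaries}
In round $t$ an algorithm chooses $x_t\in\R^d$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. We write $k(x,x')=k(x-x')$, normalise $k(0)=1$, and put $\hat k(\xi)=\int e^{-i\xi\cdot x}k(x)\,dx$. After rescaling space,
\[
\hat k(\xi)\propto e^{-|\xi|^2/2}\quad\text{(SE)},\qquad
\hat k(\xi)\propto(1+|\xi|^2)^{-\nu-d/2}\quad\text{(Mat\'ern, }\nu>0).
\]
For the SE kernel we set $\nu=\infty$. Define $\phi$ by $\hat\phi=\hat k^{1/2}$, so that $k=\phi*\phi$ and $\|\phi\|_2=1$. The reproducing kernel Hilbert space (RKHS) of $k$ consists of the functions $v=\phi*w$ with $w\in L^2$, and $\|v\|_k=\|w\|_2$.

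Both $k$ and $\phi$ are positive, radial, integrable and $O(e^{-|x|/2})$ at infinity. Away from the origin, $k$ is smooth with a negative radial derivative. In the Mat\'ern case these facts follow from the representation of Bessel kernels as Gaussian mixtures \citep[Chapter V, \S3]{stein}.

Let $K$ be the kernel matrix of the points observed before round $t$, let $\mathbf y$ be the observations, and let $\mathbf k(x)$ be the vector of covariances with $x$. GP-UCB maximises $u_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$, where
\[
\mu_{t-1}(x)=\mathbf k(x)^\top(K+\sigma^2I)^{-1}\mathbf y,\qquad
\sigma_{t-1}^2(x)=1-\mathbf k(x)^\top(K+\sigma^2I)^{-1}\mathbf k(x).
\]

\paragraph{Cumulative Regret}
If $f$ has a global maximiser $x^*$, we put $r_t=f(x^*)-f(x_t)$ and $R_T=\sum_{t\le T}r_t$.

\paragraph{Notation}
For $\delta\in(0,1)$ let $L_t=\log(et/\delta)$. Let $\Lambda(x)=\log(e+|x|^2)$, and note that $\Lambda(x+y)\le\Lambda(x)+\Lambda(y)$. Positive constants $c,C$ may change from line to line. They may depend on $d$, $k$, $\sigma$, the bound $B$ below, and the parameters of HuBO other than $\delta$. They never depend on $T$, $\delta$, the trend or $x^*$. The notation $O^*$ hides a factor $CL_T^C$.

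\section{Problem Setup and HuBO Algorithm}
The objective is
\[
f=m+g,\qquad g\sim\mathcal{GP}(0,k),
\]
where the trend $m$ is an unknown member of
\[
\M(B)=\bigl\{\phi*w:\ \|w\|_{L^2(z+[0,1]^d)}\le B\Lambda(z)\text{ for all }z\in\Z^d\bigr\}.
\]
This is a local version of an RKHS norm bound. The class contains the RKHS ball of radius $B$. For $B>0$ it also contains trends of infinite norm, such as small negative multiples of $\phi*\Lambda$, which tend to $-\infty$. The case $B=0$ is the prior of \citet{tranthe}. Let $\M_*(B)$ be the set of $m\in\M(B)$ with $m(x)/\sqrt{\Lambda(x)}\to-\infty$ as $|x|\to\infty$.

HuBO starts from a cube of side $l_0$ and a fixed number of initial points. In round $t$ it maximises $u_t$ over a cube $\X_t$ of side
\[
l_t=l_0\Bigl(1+\sum_{j=1}^tj^\alpha\Bigr),\qquad -1\le\alpha<0.
\]
The centre of $\X_t$ follows the best point found so far, but is confined to a fixed subset of some cube $[-c_0,c_0]^d$, where $c_0\ge1$. Hence $\X_t\subseteq\CC_t=[-b_t,b_t]^d$ with $b_t=c_0+l_t/2$. We put $\theta=(\alpha+1)d$ and $V_T=\mathrm{Vol}(\CC_T)$, so that $V_T=O^*(T^\theta)$.

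Our only change to the algorithm is the exploration parameter
\begin{equation}\label{eq:beta}
\beta_t=C_\beta\bigl(L_t+B^2L_t^{2+d/2}\bigr),
\end{equation}
where $C_\beta\ge1$ is any sufficiently large constant. For $B=0$ this has the same order as the original choice.

\subsection{Convergence Analysis of HuBO Algorithm}
We first record when an optimum exists and how long the box takes to reach it. The proofs of the later theorems are in the Supplementary Material.

\begin{theorem}[Existence and Reachability]\label{th:reach}
If $m=0$, then $\sup f=\infty$ almost surely. If $m\in\M_*(B)$, then $f$ almost surely has a global maximiser. For $x\in\R^d$, let $T_0(x)$ be the number of rounds with $l_t/2-c_0<|x|_\infty$. Then $x\in\X_t$ for all $t>T_0(x)$, and
\[
T_0(x)\le C(1+|x|)^{d/\theta}\quad\text{if }\alpha>-1,\qquad
T_0(x)\le e^{C(1+|x|)}\quad\text{if }\alpha=-1.
\]
\end{theorem}
\begin{proof}
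As $n$ points move apart, the values of $g$ at these points converge in law to independent standard normals. So $\PP(\sup g\le M)\le\PP(g(0)\le M)^n$ for all $n$ and $M$, which gives the first claim. By Lemmas \ref{le:path} and \ref{le:trend}, almost surely $f$ is continuous and $g=O(\sqrt\Lambda)$. For $m\in\M_*(B)$ it follows that $f\to-\infty$, which gives the second. Finally, $\X_t$ contains every $x$ with $|x|_\infty\le l_t/2-c_0$, and $l_t\ge l_0\max\{t^{\alpha+1},\log t\}$.
\end{proof}

\begin{theorem}[Cumulative Regret of HuBO]\label{th:main}
Let $k$ be the SE kernel or a Mat\'ern kernel with any $\nu>0$. Let $B\ge0$, $m\in\M(B)$, $-1\le\alpha<0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, if $f$ has a global maximiser $x^*$, then for all $T\ge1$,
\[
\sum_{T_0(x^*)<t\le T}r_t\le O^*\bigl(T^{\max\{1/2,\theta\}}\bigr).
\]
If $\alpha>-1$, then on the same event
\[
R_T\le O^*\bigl(T^{\max\{1/2,\theta\}}+|x^*|^{d/\theta}\bigr).
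\]
\end{theorem}

\paragraph{Sub-linear Regret}
The bound is sub-linear for $-1\le\alpha<-1+1/d$, whatever the smoothness of the kernel. Its exponent is strictly below $(1+\theta)/2$ for every $\theta\in(0,1)$. It equals $1/2$ throughout $-1\le\alpha\le-1+\frac1{2d}$.

Theorem \ref{th:main} follows from a result that allows other expansion rules and needs no global maximiser. For a comparison point $\bar x$, put
\[
r_t(\bar x)=f(\bar x)-f(x_t),\qquad D_t(\bar x)=\Bigl(f(\bar x)-\max_{\X_t}f\Bigr)_+ .
\]
The deficit $D_t(\bar x)$ vanishes whenever $\bar x\in\X_t$.

\begin{theorem}[General Search Spaces]\label{th:general}
Let $m\in\M(B)$, and let $b_t$ be any deterministic non-decreasing sequence with $1\le b_t\le Ct$. Run GP-UCB with \eqref{eq:beta} on non-empty compact sets $\X_t\subseteq\CC_t=[-b_t,b_t]^d$, chosen measurably from past data and independent randomness. With probability at least $1-\delta$, for all $T\ge1$,
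\[
\sum_{t=1}^T\bigl(r_t(\bar x)-2D_t(\bar x)\bigr)_+\le O^*\bigl(\sqrt T+V_T\bigr)
\]
holds simultaneously
\begin{itemize}
\item[(a)] for all $\bar x$ with $f(\bar x)\ge\max_{\CC_T}f$;
\item[(b)] for all $\bar x\in\R^d$, if $\X_1\subseteq\X_2\subseteq\cdots$ are axis-parallel boxes.
\end{itemize}
\end{theorem}

The two terms have separate sources. A unit cell receives only $O^*(1)$ queries whose gap exceeds $cL_T^{-1/2}$, and these queries account for $V_T$. At every smaller gap, only $O(L_T)$ cells of the corresponding size are near-optimal, however large the volume is. The queries in these cells account for $\sqrt T$.

\section{Lower Bounds for Unknown Search Spaces}
We now allow any randomised algorithm. It may query anywhere in $\R^d$ and may know $T$, $k$, $\sigma$ and $B$. We write $\PP_m$ for probability under the trend $m$.

\begin{theorem}[Lower Bounds]\label{th:lower}
Let $B>0$. There is a trend $m_0\in\M_*(B)$, with $\PP_{m_0}(|x^*|\le C)\ge0.99$, such that the following hold for every algorithm and every $T\ge1$. The constants do not depend on the algorithm.
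\begin{itemize}
\item[(a)] For every $\rho\ge C\log(eT)$ there is $m\in\M_*(B)$ with
\[
\PP_m\bigl(R_T\ge T,\ |x^*|\le\rho\bigr)\ge\PP_{m_0}\bigl(R_T\le c\rho^d/\log\rho\bigr)-0.03.
\]
\item[(b)] For every $\eta>0$ there is $m\in\M_*(B)$ with
\[
\PP_m\bigl(R_T\ge c_\eta T^{1/2-\eta},\ |x^*|\le C_\eta\bigr)\ge2/5.
\]
For the SE kernel and for $\nu>2$, one may take $\eta=0$.
\end{itemize}
\end{theorem}

By part (a), an algorithm that can find an optimum anywhere within distance $\rho$ must pay nearly $\rho^d$, even when the optimum is near the origin. Together with Theorem \ref{th:main}, this determines the attainable rates. Call a pair $(\theta,\chi)\in(0,1)\times(0,\infty)$ \emph{attainable} if there are an algorithm and a constant $C$ such that
\[
\PP_m\Bigl(R_T\le C\log^C(eT)\,\bigl(T^\theta+|x^*|^\chi\bigr)\Bigr)\ge\frac23
\qquad\text{for all }T\ge1\text{ and }m\in\M_*(B).
\]

\begin{theorem}[Attainable Rates]\label{th:frontier}
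Let $B>0$. A pair $(\theta,\chi)$ is attainable if and only if
\[
\theta\ge1/2\qquad\text{and}\qquad\theta\chi\ge d.
\]
HuBO with $\alpha=-1+\theta/d$ and $\delta=1/3$ attains every such pair. Moreover, let $0<\eta<\theta<1$. Under $m_0$, HuBO with $\alpha=-1+\theta/d$ has $R_T\ge T^{\theta-\eta}$ with probability at least $0.97-\delta$, for each sufficiently large $T$.
\end{theorem}

\section{Discussion}
\paragraph{On the choice of $\alpha$}
The earlier bound favours $\alpha=-1$. Ours favours $\alpha=-1+\frac1{2d}$ or larger, because slower expansion lengthens the wait without improving the exponent of $T$. At this value the regret is $O^*(\sqrt T+|x^*|^{2d})$. No algorithm has a smaller exponent of $T$, and none with this exponent has a smaller exponent of $|x^*|$.

\paragraph{On the information gain}
Placing points on a coarse lattice shows that $\gamma_T\ge c\min\{T,V_T\}$. So for $\theta<1$, no estimate of $\gamma_T$ can bring $\sqrt{T\gamma_T}$ below order $T^{(1+\theta)/2}$. This also affects the comparison for Mat\'ern kernels. The argument of \citet{tranthe} leads to the exponent $\frac12+\frac{d(d+1+\theta)}{4\nu+2d(d+1)}$. (The summand $\frac12$ appears in their Theorem 4 but is missing from their Theorem 2.) For $\theta\le1/2$ this always exceeds our exponent. For $1/2<\theta<1$ and large $\nu$ it falls below $\theta$, but in that range their estimate of $\gamma_T$ contradicts the lattice bound.

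\paragraph{On the zero-mean prior}
When $m=0$ there is no $x^*$, and the natural reading of the earlier theorem compares with a fixed point $\bar x$. Our rate holds under this reading too. If the centre of the box is fixed, Theorem \ref{th:general}(b) gives it for all $\bar x$ at once. If the centre moves, Remark \ref{re:fixed} gives it up to an additive term independent of $T$, as in the earlier theorem.

\paragraph{On high dimensions}
Theorem \ref{th:general}(a) also covers the HD-HuBO variant of \citet{tranthe} when it is run with \eqref{eq:beta}, since its search sets are random compact subsets of $\CC_t$. Its regret is at most $2\sum_tD_t(x^*)+O^*(T^{\max\{1/2,\theta\}})$.

\paragraph{On the limitations}
Our results are sharp in the exponents only. We have not optimised the constants or the powers of the logarithm, and both grow with $d$. The algorithm needs the kernel and a bound on $B$, and the trend may grow at most logarithmically. The upper bound uses the randomness of $g$, so it is not a worst-case bound over an RKHS ball.

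\section{Conclusion}
The cost of enlarging the search space adds to the $\sqrt T$ cost of optimisation. This gives the exact regret exponent of HuBO for SE and Mat\'ern kernels, in a model where a global optimum exists. As $\alpha$ ranges over $[-1+\frac1{2d},-1+\frac1d)$, HuBO attains every optimal trade-off between the exponents of the horizon and of the distance to the optimum.

\begin{thebibliography}{99}
\bibitem[Beier and V\"ocking(2006)]{beier} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 2006.
\bibitem[Bogachev(1998)]{bogachev} V.~Bogachev. \emph{Gaussian Measures}. AMS, 1998.
\bibitem[Cai et~al.(2021)]{cai} X.~Cai, S.~Gomes and J.~Scarlett. Lenient regret and good-action identification in Gaussian process bandits. \emph{ICML}, 2021.
\bibitem[Combes and Thomas(1973)]{combes} J.-M.~Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 1973.
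\bibitem[Ha et~al.(2019)]{ha} H.~Ha, S.~Rana, S.~Gupta, T.~Nguyen, H.~Tran-The and S.~Venkatesh. Bayesian optimization with unknown search space. \emph{NeurIPS}, 2019.
\bibitem[Hadiji(2019)]{hadiji} H.~Hadiji. Polynomial cost of adaptation for X-armed bandits. \emph{NeurIPS}, 2019.
\bibitem[Iwazaki(2025)]{iwazaki} S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. \emph{NeurIPS}, 2025.
\bibitem[Janz et~al.(2020)]{janz} D.~Janz, D.~Burt and J.~Gonz\'alez. Bandit optimisation of functions in the Mat\'ern kernel RKHS. \emph{AISTATS}, 2020.
\bibitem[Lattimore(2015)]{lattimore} T.~Lattimore. The Pareto regret frontier for bandits. \emph{NeurIPS}, 2015.
\bibitem[Scarlett(2018)]{scarlett} J.~Scarlett. Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}, 2018.
\bibitem[Shahriari et~al.(2016)]{shahriari} B.~Shahriari, A.~Bouchard-C\^ot\'e and N.~de~Freitas. Unbounded Bayesian optimization via regularization. \emph{AISTATS}, 2016.
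\bibitem[Srinivas et~al.(2010)]{srinivas} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem[Stein(1970)]{stein} E.~M.~Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem[Tran-The et~al.(2020)]{tranthe} H.~Tran-The, S.~Gupta, S.~Rana, H.~Ha and S.~Venkatesh. Sub-linear regret bounds for Bayesian optimisation in unknown search spaces. \emph{NeurIPS}, 2020. arXiv:2009.02539.
\bibitem[Vakili et~al.(2021)]{vakili} S.~Vakili, K.~Khezeli and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021.
\bibitem[W\"uthrich et~al.(2021)]{wuthrich} M.~W\"uthrich, B.~Sch\"olkopf and A.~Krause. Regret bounds for Gaussian-process optimization in large domains. \emph{NeurIPS}, 2021.
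\bibitem[Zheng(2026)]{zheng} Y.~Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary Material}
Section A contains the auxiliary results. Section B proves the upper bounds, Section C the lower bounds, and Section D the description of the attainable rates. A \emph{cell of side $h$} is a set $h(z+[0,1]^d)$ with $z\in\Z^d$. For a compact set $U$ we write
\[
U[\epsilon]=\{x\in U: f(x)\ge\textstyle\max_Uf-\epsilon\}.
\]

\section{Auxiliary Results}
\subsection{Properties of the Objective}
Below, $C^p$ is the usual H\"older space if $p$ is not an integer, and the space of twice continuously differentiable functions if $p=2$.

\begin{lemma}\label{le:path}
Let $p\in(0,2]\setminus\{1\}$ with $p<\nu$. With probability at least $1-\delta$,
\[
\|g\|_{C^p(x+[-2,2]^d)}\le C_p\sqrt{\Lambda(x)+\log(1/\delta)}\qquad\text{for all }x\in\R^d.
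\]
\end{lemma}
\begin{proof}
We have $\int|\xi|^{2p'}\hat k(\xi)\,d\xi<\infty$ for some $p'>p$. Kolmogorov's continuity criterion, applied to $g$ and its mean-square derivatives, shows that $\|g\|_{C^p([-3,3]^d)}$ is almost surely finite. By Fernique's theorem \citep{bogachev}, an almost surely finite measurable seminorm of a centred Gaussian process exceeds $r$ with probability at most $Ce^{-cr^2}$. By stationarity this applies to each cube $z+[-3,3]^d$ with $z\in\Z^d$. Take $r^2=C'(\Lambda(z)+\log(1/\delta))$ with $C'$ large, and sum over $z$.
\end{proof}

\begin{lemma}\label{le:trend}
Let $m=\phi*w\in\M(B)$ and $\kappa=\min\{\nu,1\}/4$. For all $x$ and $0<a\le1$,
\begin{equation}\label{eq:weight}
\|e^{-a|\cdot-x|_\infty}w\|_2\le CBa^{-d/2}\bigl(\Lambda(x)+\log(1/a)\bigr).
\end{equation}
Also $|m(x)|\le C\Lambda(x)$, and $|m(x)-m(x')|\le C\Lambda(x)|x-x'|^\kappa$ for $|x-x'|\le1$.
\end{lemma}
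\begin{proof}
For \eqref{eq:weight}, sum the squared norm over unit cells, using $\Lambda(z)\le\Lambda(x)+\Lambda(a(z-x))+2\log(1/a)$. Since $e^{|\cdot|_\infty/4}\phi\in L^2$, the bound on $|m(x)|$ follows from Cauchy--Schwarz and \eqref{eq:weight} with $a=1/8$.

Put $F=\phi(x-\cdot)-\phi(x'-\cdot)$. Then $\|F\|_2^2=2-2k(x-x')\le C|x-x'|^{4\kappa}$, because $\int|\xi|^{4\kappa}\hat k<\infty$. Hence
\[
\|e^{|\cdot-x|_\infty/8}F\|_2^2\le\|F\|_2\,\|e^{|\cdot-x|_\infty/4}F\|_2\le C|x-x'|^{2\kappa}.
\]
Apply Cauchy--Schwarz and \eqref{eq:weight} to $m(x)-m(x')=\int Fw$.
\end{proof}

By these two lemmas, with probability at least $1-\delta/3$, for all $x,x'$ with $|x-x'|\le1$,
\begin{equation}\label{eq:regular}
|f(x)|\le C\bigl(\Lambda(x)+\log\tfrac1\delta\bigr),\qquad
|f(x)-f(x')|\le C\bigl(\Lambda(x)+\log\tfrac1\delta\bigr)|x-x'|^\kappa .
\end{equation}

\subsection{The Bias of the Posterior Mean}
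The usual bound on the bias involves the RKHS norm of $m$ on the whole search space. That norm can be of order $\sqrt{V_T}$, which would bring back the product of volume and horizon. The next lemma replaces it by a local norm.

\begin{lemma}\label{le:bias}
Let $x,x_1,\dots,x_n\in\R^d$ be arbitrary. Put $\lambda=(K+\sigma^2I)^{-1}\mathbf k(x)$ and $s^2=1-\lambda^\top\mathbf k(x)$. For every $m\in\M(B)$,
\[
\Bigl|m(x)-\sum_j\lambda_jm(x_j)\Bigr|\le CB\log^{d/4}(e+n)\,\bigl(\Lambda(x)+\log(e+n)\bigr)\,s .
\]
\end{lemma}
\begin{proof}
Let $\varpi$ be the signed measure with mass $1$ at $x$ and masses $-\lambda_j$ at the $x_j$, and let $\psi=\phi*\varpi$. The bias equals $\int w\psi$. By Cauchy--Schwarz and \eqref{eq:weight}, it suffices to prove
\begin{equation}\label{eq:decay}
\|e^{a_n|\cdot-x|_\infty}\psi\|_2^2\le8d\,s^2,\qquad a_n=c/\sqrt{\log(e+n)} .
\end{equation}
This claim is invariant under translation, so assume $x=0$.

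\emph{A weighted identity.} For $a\in\R^d$ with $|a|\le1/4$, a subscript $a$ denotes multiplication by $e^{a\cdot y}$. Thus $\psi_a=\phi_a*\varpi_a$, $k_a=\phi_a*\phi_a$ and $\widehat{k_a}(\xi)=\hat k(\xi+ia)$. The definition of $\lambda$ gives $(k*\varpi)(0)=s^2$ and $(k*\varpi)(x_j)=\sigma^2\lambda_j$. Put $E=\sum_j\lambda_j^2e^{2a\cdot x_j}$. Fourier inversion and Plancherel's theorem give
\begin{align}
s^2-\sigma^2E&=\int(k_a*\varpi_a)\,d\varpi_a=(2\pi)^{-d}\int\mathrm{Re}\,\widehat{k_a}\;|\widehat{\varpi_a}|^2,\label{eq:id1}\\
\|\psi_a\|_2^2&=(2\pi)^{-d}\int|\widehat{k_a}|\;|\widehat{\varpi_a}|^2.\label{eq:id2}
\end{align}
At $a=0$ these say $s^2=\|\psi\|_2^2+\sigma^2|\lambda|^2$. Since $1=\|\phi\|_2\le\|\psi\|_2+\sqrt n\,|\lambda|$, Cauchy--Schwarz gives $s^2\ge\sigma^2/(n+\sigma^2)$.

\emph{Comparing the two integrals.} Let $\tau=(2\pi)^{-d}\int(|\widehat{k_a}|-2\,\mathrm{Re}\,\widehat{k_a})_+$. The integrand vanishes wherever $|\arg\widehat{k_a}|\le1$. We consider the two kernels in turn.
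\begin{itemize}
\item For a Mat\'ern kernel, $\widehat{k_a}(\xi)\propto(1-|a|^2+|\xi|^2+2ia\cdot\xi)^{-\nu-d/2}$. The argument of the base is at most $2|a|$ in absolute value. So $\tau=0$ when $|a|\le1/(2\nu+d)$.
\item For the SE kernel, $\widehat{k_a}(\xi)=\hat k(\xi)e^{|a|^2/2-ia\cdot\xi}$, and $(2\pi)^{-d}\hat k$ is the standard normal density. Only $|a\cdot\xi|>1$ contributes, so $\tau\le7e^{-1/(2|a|^2)}$.
\end{itemize}
In both cases $\tau\le\sigma^2/(n+\sigma^2)$ for $|a|=a_n$, if $c$ is small. Then $n\tau\le\sigma^2$ and $\tau\le s^2$. As $|\widehat{\varpi_a}|^2\le2+2nE$, equations \eqref{eq:id1} and \eqref{eq:id2} yield
\[
\|\psi_a\|_2^2\le2(s^2-\sigma^2E)+\tau(2+2nE)\le4s^2.
\]
Summing over the $2d$ vectors $a=\pm a_ne_i$ proves \eqref{eq:decay}.
\end{proof}

\subsection{The Number of Near-Optimal Cells}
The Cameron--Martin theorem \citep{bogachev} states that, for $v$ in the RKHS, the law of $f+v$ has density $\exp(G-\|v\|_k^2/2)$ with respect to the law of $f$, where $G\sim\mathcal N(0,\|v\|_k^2)$. By H\"older's inequality, for every measurable set $A$ of paths and every $q>1$,
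\begin{equation}\label{eq:cm}
\PP(f+v\in A)\le e^{q\|v\|_k^2/2}\,\PP(f\in A)^{1-1/q}.
\end{equation}

\begin{lemma}\label{le:count}
Let $0<h\le1$; for the SE kernel let $h=1$ and read $h^\nu$ as $1$. Let $U$ be a deterministic non-empty compact set that meets at most $e^q$ cells of side $h$, where $q\ge2$. Let $0<\epsilon\le ch^\nu/\sqrt q$, and let $N$ be the number of cells of side $h$ that meet $U[\epsilon]$. Then
\[
\PP(N>Cn)\le Ce^{-n}\qquad\text{for all integers }n\ge1.
\]
The constants depend only on $d$ and $k$.
\end{lemma}
\begin{proof}
Put $\Gamma_h(x)=e^{-|x|^2/(2h^2)}$ and $\gamma=e^{-d/2}$. Fix an integer $M$ such that
\[
\sum_{z\in M\Z^d\setminus\{0\}}e^{-|y-z|^2/2}\le\gamma/3\qquad\text{for all }y\in[0,1]^d.
\]
Divide the cells $Q_z=h(z+[0,1]^d)$ that meet $U$ into $M^d$ classes according to $z$ modulo $M$. Fix one class, and let $N'$ be the number of its cells that meet $U[\epsilon]$. For a set $S$ of $n$ indices in this class, define
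\[
v_S=\frac{2\epsilon}\gamma\sum_{z\in S}\Gamma_h(\cdot-hz).
\]
Then $v_S\ge2\epsilon$ on the cells of $S$, and $v_S\le2\epsilon/3$ on the other cells of the class.

We have $\widehat{\Gamma_h}\le Ch^{-2\nu}\hat k$. For the SE kernel this holds because $\Gamma_1=k$. For a Mat\'ern kernel it holds because
\[
h^de^{-h^2|\xi|^2/2}(1+|\xi|^2)^{\nu+d/2}=h^{-2\nu}e^{-h^2|\xi|^2/2}(h^2+h^2|\xi|^2)^{\nu+d/2}\le Ch^{-2\nu}.
\]
Since $\|v\|_k^2=(2\pi)^{-d}\int|\hat v|^2/\hat k$, we can compare with the RKHS norm of the kernel $\Gamma_h$. For small $c$ this gives
\[
\|v_S\|_k^2\le Ch^{-2\nu}\epsilon^2\sum_{z,z'\in S}e^{-|z-z'|^2/2}\le Ch^{-2\nu}\epsilon^2n\le2n/q .
\]

Let $A_S$ be the set of paths whose maximum over $Q_z\cap U$ is strictly larger for every $z\in S$ than for every other $z$ in the class. The sets $A_S$ with $|S|=n$ are disjoint, and there are at most $e^{qn}$ of them. If every cell of $S$ meets $U[\epsilon]$, then $f+v_S\in A_S$. Indeed, these maxima of $f+v_S$ are at least $\max_Uf+\epsilon$ on $S$ and at most $\max_Uf+2\epsilon/3$ elsewhere in the class. By \eqref{eq:cm} and H\"older's inequality,
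\[
\mathbb E\binom{N'}n\le\sum_S\PP(f+v_S\in A_S)\le e^n\sum_S\PP(f\in A_S)^{1-1/q}\le e^n(e^{qn})^{1/q}=e^{2n}.
\]
As $\binom{21n}n\ge21^n>e^{3n}$, Markov's inequality gives $\PP(N'\ge21n)\le e^{-n}$. A union bound over the classes finishes the proof.
\end{proof}

\subsection{The Number of Uncertain Queries in a Cell}
The next proof splits the kernel matrix into a part of low rank and a part of small trace, as in \citet{vakili}.

\begin{lemma}\label{le:visits}
Let $Q$ be a cell of side $h\le1$, and let $0<\eta\le1$. Put $W=\eta^{-1/\nu}$ for a Mat\'ern kernel and $W=\log(e/\eta)$ for the SE kernel. For any query sequence, the number $n$ of rounds $t\le T$ with $x_t\in Q$ and $\sigma_{t-1}(x_t)\ge\eta$ satisfies
\[
n\le C\eta^{-2}\log(eT)\,\bigl(hW+\log(e/\eta)\bigr)^d.
\]
\end{lemma}
\begin{proof}
Let $y_1,\dots,y_n$ be these queries, with kernel matrix $K$. Discarding the other observations can only increase posterior variances. The chain rule for determinants therefore gives
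\[
\log\det(I+\sigma^{-2}K)\ge n\log(1+\eta^2/\sigma^2)\ge c'n\eta^2,\qquad c'=\log(1+\sigma^{-2}).
\]
Let $y_0$ be a corner of $Q$, and let $S$ be the probability measure with density $(2\pi)^{-d}\hat k$. Then $K$ is the Gram matrix of the functions $\xi\mapsto e^{i\xi\cdot(y_j-y_0)}$ in $L^2(S)$.

Let $P$ be the space of polynomials of degree less than $p$, multiplied by the indicator of $\{|\xi|\le C_1W\}$. Its dimension is at most $p^d$. By Taylor's theorem, each of the $n$ functions has squared distance from $P$ at most
\[
r^2=S(|\xi|>C_1W)+\bigl((\sqrt d\,hC_1W)^p/p!\bigr)^2.
\]
The second term is at most $e^{-2p}$ when $p\ge e^2\sqrt d\,hC_1W$. Choose $C_1$ large, and then $p=\lceil C_2(hW+\log(e/\eta))\rceil$ with $C_2$ large. This makes $r^2\le c'\sigma^2\eta^2/2$.

Orthogonal projection onto $P$ splits $K$ into positive semidefinite matrices $K_1+K_2$. Here $K_1$ has rank at most $p^d$ and trace at most $n$, and $K_2$ has trace at most $nr^2$. Hence
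\[
c'n\eta^2\le\log\det(I+\sigma^{-2}K_1)+\sigma^{-2}\,\mathrm{tr}\,K_2\le p^d\log(1+n/\sigma^2)+c'n\eta^2/2.
\]
Rearranging and using $n\le T$ proves the claim.
\end{proof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:general}}
Let $\tilde r_t=\max_{\X_t}f-f(x_t)$ be the regret within the current search space. We first bound it by the posterior standard deviation, following \citet{srinivas}. We then prove Theorem \ref{th:general} and deduce Theorem \ref{th:main}. Throughout, we use that $\Lambda(x)+\log(1/\delta)\le CL_t$ on $[-b_t-1,b_t+1]^d$.

\begin{lemma}\label{le:ucb}
With probability at least $1-2\delta/3$, \eqref{eq:regular} holds and
\[
\tilde r_t\le2\sqrt{\beta_t}\,\sigma_{t-1}(x_t)+1/t\qquad\text{for all }t\ge1.
\]
\end{lemma}
\begin{proof}
Condition on the history before the $t$-th observation, including the algorithm's randomness. The law of $g$ is then the usual GP posterior, computed from the observations minus the values of $m$. So $f(x)-\mu_{t-1}(x)$ is Gaussian with variance $\sigma_{t-1}^2(x)$, and its mean is the bias in Lemma \ref{le:bias}. On $\CC_t$ this bias is at most $CBL_t^{1+d/4}\sigma_{t-1}(x)\le\frac12\sqrt{\beta_t}\,\sigma_{t-1}(x)$ in absolute value.

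Choose a net $F_t$ of $\X_t$ with mesh $(CtL_t)^{-1/\kappa}$ that contains $x_t$ and is determined by the history. We can take $|F_t|\le e^{CL_t}$. The inequality $|f-\mu_{t-1}|\le\sqrt{\beta_t}\,\sigma_{t-1}$ fails somewhere on $F_t$ with probability at most $2|F_t|e^{-\beta_t/8}$. For large $C_\beta$ this is at most $\delta/(6t^2)$, and the sum over $t$ is less than $\delta/3$.

Suppose that there is no failure and that \eqref{eq:regular} holds. Then
\[
\max_{\X_t}f\le\max_{F_t}f+1/t\le u_t(x_t)+1/t\le f(x_t)+2\sqrt{\beta_t}\,\sigma_{t-1}(x_t)+1/t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
For a horizon $T$, put $L=L_T$ and $J=\lceil\log_2T\rceil$. For $0\le j\le J$ let
\[
\epsilon_j=c_12^{-j}L^{-1/2},\qquad h_j=2^{-j/\nu},
\]
so that $h_j=1$ for the SE kernel. At most $e^q$ cells of side $h_j$ meet $\CC_T^+=[-b_T-1,b_T+1]^d$, where $q=CL$. Fix the constant $c_1\le1$ so small that Lemma \ref{le:count} applies with $h=h_j$, $\epsilon=4\epsilon_j$ and this $q$.

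\emph{Step 1: near-optimal cells in all boxes.} We claim that with probability at least $1-\delta/3$, for all $T$, all $j\le J$ and all axis-parallel boxes $U\subseteq\CC_T$, the bounds \eqref{eq:regular} imply
\begin{equation}\label{eq:few}
U[3\epsilon_j]\text{ meets at most }CL\text{ cells of side }h_j.
\end{equation}
Choose a deterministic $\omega$ with $e^{-CL}\le\omega\le d^{-1/2}$ such that, under \eqref{eq:regular}, $f$ changes by at most $\epsilon_J$ over distance $\sqrt d\,\omega$ in $\CC_T^+$. There are at most $e^{CL}$ boxes $U'\subseteq\CC_T^+$ with vertices in $\omega\Z^d$. Apply Lemma \ref{le:count} to each of them and to each $j$, with $n=\lceil C'L\rceil$. For large $C'$ the total failure probability is at most $\delta/(6T^2)$, which sums over $T$ to less than $\delta/3$.

Given $U$, let $U'$ be the smallest such box containing it. Then $\max_{U'}f\le\max_Uf+\epsilon_J$, so $U[3\epsilon_j]\subseteq U'[4\epsilon_j]$. This proves the claim. From now on we work on this event and on the event of Lemma \ref{le:ucb}.

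\emph{Step 2: reduction.} Fix $T$ and $\bar x$. Only rounds with $r_t(\bar x)>2D_t(\bar x)$ contribute to the sum. Since $r_t(\bar x)\le D_t(\bar x)+\tilde r_t$, these rounds satisfy
\begin{equation}\label{eq:active}
0<r_t(\bar x)\le2\tilde r_t.
\end{equation}
It suffices to bound the sum of $\tilde r_t$ over them. Those with $\tilde r_t\le2/\sqrt t$ contribute at most $4\sqrt T$. For the others, Lemma \ref{le:ucb} gives
\begin{equation}\label{eq:unsure}
\sigma_{t-1}(x_t)\ge\tilde r_t/(4\sqrt{\beta_T}).
\end{equation}
We divide these remaining rounds according to the size of $\tilde r_t$.

\emph{Step 3: large gaps.} Consider the rounds with $\tilde r_t>\epsilon_0$. Apply Lemma \ref{le:visits} with $h=1$ and $\eta=\epsilon_0/(4\sqrt{\beta_T})$. As $1/\eta=O^*(1)$, each unit cell receives $O^*(1)$ such queries. At most $CV_T$ unit cells meet $\CC_T$, and $\tilde r_t\le CL$ by \eqref{eq:regular}. So these rounds contribute $O^*(V_T)$.

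\emph{Step 4: small gaps.} Let $\mathcal T_j$ be the set of remaining rounds with $\epsilon_j/2<\tilde r_t\le\epsilon_j$. Every remaining round has $\tilde r_t>2/\sqrt T>\epsilon_J$. So these sets cover all rounds not yet treated, and $\mathcal T_j$ is empty unless $\epsilon_j>2/\sqrt T$.

Fix a non-empty $\mathcal T_j$. By \eqref{eq:active}, $f(x_t)\ge f(\bar x)-2\epsilon_j$ for all $t\in\mathcal T_j$. There is a box $U\subseteq\CC_T$ that contains all these queries and has $\max_Uf\le f(\bar x)+\epsilon_j$:
\begin{itemize}
\item in case (a), take $U=\CC_T$;
\item in case (b), take $U=\X_{t'}$ with $t'=\max\mathcal T_j$, since $\max_Uf=f(x_{t'})+\tilde r_{t'}<f(\bar x)+\epsilon_j$.
\end{itemize}
The queries therefore lie in $U[3\epsilon_j]$, and by \eqref{eq:few} they occupy at most $CL$ cells of side $h_j$.

By \eqref{eq:unsure}, Lemma \ref{le:visits} applies to each of these cells with $\eta=\epsilon_j/(8\sqrt{\beta_T})$. Here $\log(e/\eta)\le CL$. For the SE kernel this gives $h_jW\le CL$. For a Mat\'ern kernel, $h_jW=(8\sqrt{\beta_T}/\epsilon_0)^{1/\nu}=O^*(1)$. In both cases $|\mathcal T_j|\le O^*(\epsilon_j^{-2})$, uniformly in $j$. Thus
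\[
\sum_j\sum_{t\in\mathcal T_j}\tilde r_t\le O^*(1)\sum_{j:\,\epsilon_j>2/\sqrt T}\epsilon_j^{-1}\le O^*(\sqrt T).
\]
Adding the contributions of Steps 2--4 proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Theorem \ref{th:general}(a) with $\bar x=x^*$. For $t>T_0(x^*)$ we have $D_t(x^*)=0$. Since $V_T=O^*(T^\theta)$, the first bound follows.

Let $\alpha>-1$ and $Y=(1+|x^*|)^{d/\theta}$. By Theorem \ref{th:reach} there are at most $C\min\{T,Y\}$ other rounds. By \eqref{eq:regular} each costs at most $C(L_T+\log(eY))$. The function $\log(ey)/y$ is non-increasing for $y\ge1$, so $\min\{T,Y\}\log(eY)\le Y\log(eT)$. These rounds therefore cost at most $CYL_T$ in total.
\end{proof}

\begin{remark}\label{re:fixed}
On the same event, let $\bar x$ be any point that is not a global maximiser. Then HuBO satisfies $\sum_{t\le T}(r_t(\bar x))_+\le C'+O^*(T^\theta)$, with a finite random $C'$ that depends on $\bar x$ but not on $T$. To see this, choose $x'$ with $\zeta=f(x')-f(\bar x)>0$. For all but finitely many $t$ we have $x'\in\X_t$ and $\max\{2/\sqrt t,\,c_1L_t^{-1/2}\}<\zeta$. In such a round, $r_t(\bar x)>0$ implies $\tilde r_t\ge\zeta+r_t(\bar x)$. So \eqref{eq:unsure} holds and $\tilde r_t>\epsilon_0$, and Step 3 bounds the contribution of these rounds.
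\end{remark}

\section{Proof of Theorem \ref{th:lower}}
We condition on $g$ and compare pairs of deterministic objectives. Write $P_F$ for the law of the run when the objective is $F$, and put $\zeta=\min\{1,\sigma^2/2500\}$.

\begin{lemma}\label{le:change}
Let $\mathcal E$ be a measurable set of query sequences, each of which satisfies $\sum_{t\le T}(F-F')^2(x_t)\le\zeta$. Then $P_{F'}(\mathcal E)\ge P_F(\mathcal E)-0.01$.
\end{lemma}
\begin{proof}
Stop the algorithm just before any query that would take the sum above $\zeta$. This does not change the probability of $\mathcal E$ under either objective. By the chain rule, the Kullback--Leibler divergence between the two stopped runs is at most $\zeta/(2\sigma^2)\le1/5000$. By Pinsker's inequality their total variation distance is at most $0.01$.
\end{proof}

\paragraph{The Trends}
For a small $c_*>0$, define
\[
m_0=-c_*B\,\phi*\Lambda,\qquad A=c_*B\int\phi,\qquad v_z=2A\Lambda(z)\,k(\cdot-z).
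\]
Subadditivity of $\Lambda$ gives $|m_0+A\Lambda|\le C$. The first and second derivatives of $m_0$ are bounded, since those of $\Lambda$ are. Also $v_z=\phi*(2A\Lambda(z)\phi(\cdot-z))$, and
\[
\Lambda(z)\,\|\phi(\cdot-z)\|_{L^2(y+[0,1]^d)}\le C\bigl(\Lambda(y)+\Lambda(z-y)\bigr)e^{-|y-z|/2}\le C\Lambda(y).
\]
So for small $c_*$, all the trends $m_0+v_z$ and all the translates $m_0(\cdot-se_1)$ with $0\le s\le1$ belong to $\M_*(B)$.

Fix $p$ as in Lemma \ref{le:path}, taking $p=2$ if $\nu>2$. Constants below may depend on $p$. Let $\mathcal G$ be the event of that lemma with $\delta=0.01$. Put $f_0=m_0+g$ and $\Delta=\max f_0-f_0$. On $\mathcal G$ we have $|f_0+A\Lambda|\le C\sqrt\Lambda$. Hence there is a constant $\rho_0$ such that, on $\mathcal G$,
\begin{equation}\label{eq:null}
|\max f_0|\le C,\qquad\Delta(x)\le C\ \text{ for }|x|\le\rho_0,\qquad\Delta(x)\ge A\Lambda(x)/2>1\ \text{ for }|x|\ge\rho_0.
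\end{equation}
In particular $\PP_{m_0}(|x^*|\le\rho_0)\ge0.99$.

\begin{proof}[Proof of part (a)]
Let $\rho\ge C\log(eT)$ with $C$ large. The set $Z=\{z\in\Z^d:\rho/2\le|z|\le3\rho/4\}$ has at least $c\rho^d$ elements. Fix $g\in\mathcal G$ and put $f_z=f_0+v_z$ for $z\in Z$. Then
\[
f_z(z)\ge A\Lambda(z)-C\sqrt{\Lambda(z)}\ge\max f_0+2.
\]
So every point with $v_z(x)\le1$ has regret at least $1$ under $f_z$. This includes every point with $|x|>\rho$, so all maximisers of $f_z$ have norm at most $\rho$.

If $|x|\ge\rho/4$, then $\sum_{z\in Z}v_z(x)^2\le C\log^2\rho\le C\Delta(x)\log\rho$ by \eqref{eq:null}. If $|x|<\rho/4$, the same sum is at most $C\rho^de^{-\rho/4}\log^2\rho\le1/T$. For any query sequence, therefore,
\[
\sum_{z\in Z}\sum_{t\le T}v_z(x_t)^2\le1+C\log\rho\sum_{t\le T}\Delta(x_t).
\]
Let $\mathcal E_z$ be the event $\sum_tv_z(x_t)^2\le\zeta$. Suppose that $\sum_t\Delta(x_t)\le c\rho^d/\log\rho$ with $c$ small. Then the right side above is at most $\zeta|Z|/100$, so $\mathcal E_z$ holds for at least $99\%$ of the points $z\in Z$. On $\mathcal E_z$ the regret under $f_z$ is at least $T$. By Lemma \ref{le:change},
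\[
\frac1{|Z|}\sum_{z\in Z}P_{f_z}(R_T\ge T)\ge\frac1{|Z|}\sum_{z\in Z}P_{f_0}(\mathcal E_z)-0.01\ge P_{f_0}\bigl(R_T\le c\rho^d/\log\rho\bigr)-0.02.
\]
Integrate over $g\in\mathcal G$, which loses at most a further $0.01$. Some $z\in Z$ attains the average, and we take $m=m_0+v_z$.
\end{proof}

For part (b) we compare $f_0$ with a small translate of itself, an idea due to \citet{scarlett}. We need to show that the two functions are close and that their near-optimal sets are disjoint.

\begin{lemma}\label{le:close}
On $\mathcal G$, for all $x\in\R^d$ and $0<s\le1$,
\[
|f_0(x)-f_0(x-se_1)|^2\le Cs^p\bigl(\Delta(x)+s^p\bigr).
\]
\end{lemma}
\begin{proof}
For $|x|\ge\rho_0$, the left side is at most $C\Lambda(x)s^{2\min\{p,1\}}\le Cs^p\Delta(x)$. For $|x|\le\rho_0$ and $p<1$, it is at most $Cs^{2p}$.

Now let $|x|\le\rho_0$ and $1<p\le2$, and put $H=\Delta(x)+s^p$. By \eqref{eq:null}, $H\le C_1$ for a constant $C_1$. Taylor's theorem and $f_0(x\pm re_1)\le\max f_0$ give $|\partial_1f_0(x)|\le H/r+Cr^{p-1}$ for $0<r\le1$. Taking $r=(H/C_1)^{1/p}$ gives $|\partial_1f_0(x)|\le CH^{1-1/p}$. Since $s^p\le H$, the left side is at most
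\[
C\bigl(sH^{1-1/p}+s^p\bigr)^2\le Cs^2H^{2-2/p}=Cs^pH\,(s^p/H)^{2/p-1}\le Cs^pH.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:apart}
Let $U=[-\rho_0,\rho_0]^d$ and $f=f_0$. For $0<h\le1$, put $\epsilon=ch^2$ if $\nu>2$, and $\epsilon=ch^\nu/\sqrt{\log(e/h)}$ otherwise. There is a constant $I\ge1$ such that, for each $h$, some deterministic $s\in[h,Ih]$ satisfies
\[
\PP\bigl(U[\epsilon]\cap(U[\epsilon]+se_1)=\emptyset\bigr)\ge0.98.
\]
\end{lemma}
\begin{proof}
We consider two cases.
\begin{itemize}
\item Let $\nu\le2$. Apply Lemma \ref{le:count} with $q=C\log(e/h)$. With probability at least $0.99$, $U[\epsilon]$ meets at most a constant number $N_0$ of cells of side $h$. If $U[\epsilon]$ meets $U[\epsilon]+ihe_1$ for an integer $i$, then two of these cells differ by the translation $ihe_1$. This happens for at most $N_0^2$ values of $i$. Averaging over $1\le i\le I=100N_0^2$ gives a suitable $s=ih$.

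\item Let $\nu>2$, and take $s=h$. Put $z_0=(\rho_0+1)e_1$ and $v=k(\cdot-z_0)$, so that $\partial_1v\ge c_3>0$ on $U$. Write $g=g'+\xi v$, where $\xi=g(z_0)$ is standard normal and independent of $g'$. The function $F(r)=\max_U(m_0+g'+rv)$ is convex with slopes in $[0,1]$. So its second difference
\[
F_\tau(r)=F(r+\tau)+F(r-\tau)-2F(r)
\]
is non-negative and has integral at most $\tau^2$. The density of $\xi$ is below $1$, and hence $\mathbb EF_\tau(\xi)\le\tau^2$. If $x$ and $x+se_1$ both lie in $U[\epsilon]$, then
\[
F_\tau(\xi)\ge\tau\bigl(v(x+se_1)-v(x)\bigr)-2\epsilon\ge c_3\tau s-2\epsilon.
\]
Take $\tau=c_3s/200$, and $c$ so small that $\epsilon\le50\tau^2$. The right side is then at least $100\tau^2$. By Markov's inequality this has probability at most $0.01$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of part (b)]
Define $h$ by $(Ih)^p=c_2T^{-1/2}$ for a small $c_2\le1$. Take $s$ and $\epsilon$ from Lemma \ref{le:apart}, where we may assume $c\le1$, so that $\epsilon\le s^p\le1$. Fix $g$ in the intersection of $\mathcal G$ with the event of that lemma. This intersection has probability at least $0.97$, and on it $U[\epsilon]=\{\Delta\le\epsilon\}$ by \eqref{eq:null}.

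Let $f'=f_0(\cdot-se_1)$, and let $\mathcal E$ be the event $\sum_t\Delta(x_t)<T\epsilon/2$. On $\mathcal E$, Lemma \ref{le:close} gives
\[
\sum_{t\le T}(f_0-f')^2(x_t)\le CTs^{2p}\le Cc_2^2\le\zeta.
\]
Also on $\mathcal E$, more than half of the queries lie in $U[\epsilon]$. Each of these has regret $\Delta(x_t-se_1)>\epsilon$ under $f'$. Lemma \ref{le:change} now gives
\[
P_{f_0}(R_T\ge T\epsilon/2)+P_{f'}(R_T\ge T\epsilon/2)\ge0.99.
\]
The maximisers of both functions have norm at most $\rho_0+1$. By stationarity, the unconditional law of $f'$ is that of the objective with trend $m_0(\cdot-se_1)$. Integrating over $g$, we find that one of the two trends satisfies
\[
\PP_m\bigl(R_T\ge T\epsilon/2,\ |x^*|\le\rho_0+1\bigr)\ge0.97\cdot0.99/2>2/5.
\]
If $\nu>2$, then $T\epsilon\ge c\sqrt T$. Otherwise $T\epsilon\ge cT^{1-\nu/(2p)}/\sqrt{\log(eT)}$, which is at least $c_\eta T^{1/2-\eta}$ when $p$ is close enough to $\nu$.
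\end{proof}

\section{Proof of Theorem \ref{th:frontier}}
\begin{proof}
Suppose that $1/2\le\theta<1$ and $\chi\ge d/\theta$. Then $|x^*|^{d/\theta}\le1+|x^*|^\chi$, so Theorem \ref{th:main} with $\delta=1/3$ shows that HuBO attains the pair.

Conversely, suppose that an algorithm attains $(\theta,\chi)$. Since $2/5>1/3$, Theorem \ref{th:lower}(b) with $T\to\infty$ gives $\theta\ge1/2-\eta$ for every $\eta>0$. So $\theta\ge1/2$.

Assume that $\theta\chi<d$. Choose $b$ with $\theta/d<b<1/\chi$, and put $\rho=T^b$. For large $T$, the guarantee under $m_0$ gives
\[
\PP_{m_0}\bigl(R_T\le c\rho^d/\log\rho\bigr)\ge2/3-0.01.
\]
By Theorem \ref{th:lower}(a), some trend has $R_T\ge T$ and $|x^*|\le T^b$ with probability at least $2/3-0.04>1/3$. On that event the guaranteed bound is at most $C\log^C(eT)(T^\theta+T^{b\chi})$, which is less than $T$ for large $T$. This is a contradiction, so $\theta\chi\ge d$.

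For the last claim, put $\rho=T^{(\theta-\eta/2)/d}$. By Theorem \ref{th:main}, for large $T$ HuBO satisfies $\PP_m(R_T\ge T,\ |x^*|\le\rho)\le\delta$ for all $m\in\M_*(B)$. Theorem \ref{th:lower}(a) then gives $\PP_{m_0}(R_T\le c\rho^d/\log\rho)\le\delta+0.03$. Finally, $c\rho^d/\log\rho\ge T^{\theta-\eta}$ for large $T$.
\end{proof}

\end{document}
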